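# Anisotropic diffusion with redundant sensors: the numbers of channels that yield independent components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anisotropic diffusion recovers $d$ independent parameters from $D$ nonlinear measurements by inverting the covariances of small clouds of observations. For $D>d$ these covariances are usually idealized as matrices of rank $d$, although they are invertible. We determine what the method computes, in the small-cloud limit, when they are inverted as they are. For generic analytic sensors and $d\ge2$, the reference-set kernel of Kushnir, Haddad and Coifman yields the independent components at every finite ratio of kernel scale to cloud size if and only if $D+1=\binom{d+k}{d}$ for some $k$. For any other $D$, and all but countably many ratios, no non-constant limiting eigenfunction depends on a single parameter. We also classify the midpoint and Singer–Coifman kernels and give a sharp distortion bound. Finally, we show that observing each cloud at two times restores independence for every $D$, and turns surplus channels into distance estimates of arbitrarily high order.

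## 1. Introduction

A physical system with a few independent parameters $x\in\mathbb R^d$ is often observed through many channels, $y=f(x)\in\mathbb R^D$. Nonlinear independent component analysis (ICA) seeks the parameters without knowledge of $f$. Singer and Coifman [2] observed that if the parameters are Itô processes of unit diffusivity, a short-time cloud of observations has normalized covariance $C\approx JJ^T$, where $J$ is the Jacobian of $f$. The Mahalanobis distance built from $C$ approximates the distance between parameters, and the resulting graph Laplacian has independent components among its eigenfunctions.

Kushnir, Haddad and Coifman [1] made this construction extendable. Their kernel needs clouds only at a set of reference points, and they approximate it by a midpoint kernel that inverts the sum of two covariances. They recover two geological parameters from four and from six channels. They report that different sensors give similar embeddings, and that additional channels can either reduce or increase the distortion. We ask whether the embedding is in fact independent of the sensors, and what happens when a channel is added.

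The answer depends on how $C$ is inverted when $D>d$, which is not specified in [1]. One can truncate $C$ to rank $d$. This requires knowing $d$, and the resulting distance depends on the units of the channels. However, the covariance of an actual cloud is invertible, and its inverse is the canonical choice. Indeed, whitening and rotating shows that any function of $C$ and a displacement $\Delta$ that is unchanged by linear recombination of the channels is a function of $\Delta^TC^{-1}\Delta$. We study this choice.

The small eigenvalues of $C$ turn out to matter even as the clouds shrink to points. Their effect is governed by the numbers

$$D_k=\binom{d+k}{d}-1,\qquad k=1,2,\dots \tag{1}$$

For two parameters and generic sensors there are three cases.

- With $2,5,9,14,\dots$ channels, all the kernels above give independent components.
- With $3$–$4$, $10$–$13,\dots$ channels, the midpoint kernel still does, but the others fail at typical scales comparable to the cloud size.
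- With $6$–$8$, $15$–$19,\dots$ channels, all of them fail, even when the kernel is much narrower than the clouds.

We then construct an extendable kernel that works for every $D$, does not depend on units, and finds $d$ by itself. With at least $D_k$ generic channels its distances have relative error of order $k$, using a cloud at only one endpoint. The estimates in [1–4] reach order two, using clouds at both endpoints.

The closest earlier work is that of Malik, Shen, Wu and Wu [3, Theorem 1], who study clouds supported on balls and inverses truncated to rank $\alpha$. For $\alpha=d$ they prove second-order accuracy. For $\alpha>d$ they bound the error by a multiple of the distance itself, and show that it is smaller for very close points when only the first group of normal eigenvalues is retained. They assume that there are at most two such groups and leave higher orders open. We find the exact limit at all orders, together with its spectral consequences. The error in $C$ itself is analyzed in [4], and the effect of normal eigenvalues on locally linear embedding in [5].

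Several of our tools are known. The polynomial space in Section 3 is the least space of de Boor and Ron [6]. The variational view of inverse moment matrices belongs to the theory of Christoffel functions [7], and the binomial counts also occur in flat limits of kernel matrices [8]. The dependence of a limiting operator on second moments is studied in [9], and our spectral argument follows the variational scheme of [10]. Section 5 uses the classical fact that linear functions maximize correlation between jointly Gaussian variables [11]. Local canonical correlation was applied to two sensor sets in [12], and temporal correlation is used for source separation in [13].

Section 2 fixes the setting and Section 3 identifies the limiting operators. Section 4 contains the classification and examples, and Section 5 the corrected algorithm. The proofs are collected in the appendices.

## 2. Clouds of Itô processes

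**Problem definition.** Let $d\ge2$ and $X=\prod_{i=1}^d[0,\ell_i]$. The reference parameters have a smooth positive density $p(x)=\prod_ip_i(x_i)$ on $X$. The remaining data have a continuous positive density $q$ on $X$. An *array* of $D$ channels is a real-analytic map $f:\mathbb R^d\to\mathbb R^D$ such that:

- $f$ is bi-Lipschitz on $X$;
- $1,f^1,\dots,f^D$ are linearly independent;
- $f$ and each of its derivatives grow at most polynomially.

As in [1, Section 4.3], a cloud is one Euler step of duration $\tau$, with a continuous drift $b$. Its normalized covariance is

$$C(x)=\tau^{-1}\operatorname{Cov}f\big(x+\tau b(x)+\sqrt\tau Z\big),\qquad Z\sim N(0,I_d). \tag{2}$$

This matrix is positive definite, since no nontrivial combination of the channels is constant. Throughout, $c$ and $M$ are positive constants that may change from line to line.

**Distances and kernels.** For $x,\xi\in X$ write $v=\xi-x$ and $\Delta=f(\xi)-f(x)$. The one-sided, symmetrized and midpoint distances [1, Eqs. (12), (10), (9)] become

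$$\delta(x,\xi)=\Delta^TC(x)^{-1}\Delta,\qquad \delta^{\rm sym}=\frac{\delta(x,\xi)+\delta(\xi,x)}2,\qquad \delta^{\rm mid}=2\Delta^T[C(x)+C(\xi)]^{-1}\Delta .$$

We work with the integral operators that correspond to infinitely many samples. With $a=e^{-\delta/\varepsilon}$, the three kernels are

$$K^{\rm ref}(x,x')=\varepsilon^{-d/2}\int_Xa(x,\xi)a(x',\xi)q(\xi)\,d\xi,\qquad K^{\rm sym}=e^{-\delta^{\rm sym}/\varepsilon},\qquad K^{\rm mid}=e^{-\delta^{\rm mid}/\varepsilon}. \tag{3}$$

Each kernel $K$ is normalized as in [1]:

$$\omega(x)=\int K(x,x')p(x')\,dx',\qquad W(x,x')=\frac{K(x,x')}{\sqrt{\omega(x)\omega(x')}},\qquad m(x)=\int W(x,x')p(x')\,dx',$$

$$L\varphi(x)=\frac1{\varepsilon\, m(x)}\int W(x,x')\big(\varphi(x')-\varphi(x)\big)p(x')\,dx'. \tag{4}$$

We let $\varepsilon,\tau\to0$ with $\varepsilon/\tau\to\beta\in[0,\infty)$. Thus the kernel is either comparable to the clouds or much narrower.

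**Limiting operators.** For a bounded, uniformly positive definite matrix field $S$, let $\mathcal L_S=p^{-1}\nabla\cdot(pS\nabla)$, with $-\mathcal L_S$ defined in $L^2(p\,dx)$ by the form $\int p\,\nabla\varphi^TS\nabla\varphi$ on $H^1(X)$. The Fokker–Planck operator $\mathcal L_I$ separates. By Sturm–Liouville theory it has, for each $i$, an eigenfunction that is a monotone function of $x_i$ alone. These are the independent components.

We say that $L$ *converges spectrally* to $\mathcal L_S$ if, for each $j$, the $j$-th smallest eigenvalue of $-L$ converges to that of $-\mathcal L_S$, and every sequence of corresponding normalized eigenfunctions has a subsequence converging in $L^2$ to a corresponding eigenfunction.

## 3. Anisotropic diffusion with full-rank covariances

### 3.1. The distance seen by a small cloud

Let $H$ be the span of the channels, with norm $|w\cdot f|=|w|$. Let $\Pi_n$ be the polynomials of degree at most $n$ without constant term, so that $\dim\Pi_n=D_n$. Let $T^n_x:H\to\Pi_n$ send $h$ to the Taylor polynomial of $v\mapsto h(x+v)-h(x)$. Define

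$$F_n(x)=\{T_x^nh:\ T_x^{n-1}h=0\},\qquad V_x=\bigoplus_{n\ge1}F_n(x). \tag{5}$$

Thus $V_x$ is spanned by the leading Taylor terms of combinations of channels. It has dimension $D$ and contains all linear forms. The space $F_n(x)$ is the $n$-th fundamental form of the observed manifold.

For some $n$, the map $T^n_x$ is injective at every $x\in X$. Indeed, the compact sets $\{(x,h):|h|=1,\ T_x^nh=0\}$ decrease with $n$, and their intersection is empty by analyticity. Let $X_0\subseteq X$ be the set where every $T^n_x$ attains its maximal rank over $X$. It is relatively open and has full measure.

Writing $V_x^{\rm odd}$ for the odd polynomials in $V_x$, put

$$Q_x(u)=\sup_{0\ne\pi\in V_x}\frac{\pi(u)^2}{\operatorname{Var}\pi(Z)},\qquad Q_x^{\rm mid}(u)=\sup_{0\ne\pi\in V_x^{\rm odd}}\frac{4\,\pi(u/2)^2}{\operatorname{Var}\pi(Z+u/2)}. \tag{6}$$

These functions take the place of $|u|^2$.

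**Lemma 3.1.** *The following hold for small $\tau$.*

*(a) Suppose that $T_x^n$ is injective on a compact set $\Omega\subseteq X$. For $x\in\Omega$ and $\xi\in X$,*

$$c|v|\le\delta(x,\xi)^{1/2}\le M|v|\big(1+|v|/\sqrt\tau\big)^{n-1}. \tag{7}$$

*The same bounds hold for $\delta^{\rm mid}$.*

*(b) Uniformly for $x$ in compact subsets of $X_0$ and bounded $u$, whenever the arguments lie in $X$,*

$$\tau^{-1}\delta(x,x+\sqrt\tau u)=Q_x(u)+O(\sqrt\tau|u|^2),$$

$$\tau^{-1}\delta^{\rm mid}\big(x-\tfrac12\sqrt\tau u,\ x+\tfrac12\sqrt\tau u\big)=Q^{\rm mid}_x(u)+O(\sqrt\tau|u|^2).$$

*(c) Both functions in (6) are continuous on $X_0\times\mathbb R^d$, even in $u$, and at least $|u|^2$. Near $u=0$ both equal $u^TG(x)u+O(|u|^4)$, locally uniformly in $x$, with the same continuous matrix $G$.*

The lemma is proved in Appendix A. Note that the midpoint distance does not see the fundamental forms of even order.

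### 3.2. The limiting operator

Set $Q_{x,\beta}(z)=\beta^{-1}Q_x(\sqrt\beta z)$ for $\beta>0$, and $Q_{x,0}(z)=z^TG(x)z$. Define

$$\Sigma_\beta(x)=\frac{\int zz^Te^{-Q_{x,\beta}(z)}\,dz}{\int e^{-Q_{x,\beta}(z)}\,dz}, \tag{8}$$

and define $\Sigma_\beta^{\rm mid}$ in the same way from $Q^{\rm mid}$. In particular, $\Sigma_0=\Sigma_0^{\rm mid}=\frac12G^{-1}$.

**Theorem 3.2.** *For every array and every $\beta\in[0,\infty)$, the Laplacians of $K^{\rm ref}$, $K^{\rm sym}$ and $K^{\rm mid}$ converge spectrally to*

$$\mathcal L_{\Sigma_\beta},\qquad \tfrac12\mathcal L_{\Sigma_\beta},\qquad \tfrac12\mathcal L_{\Sigma_\beta^{\rm mid}},$$

*respectively. If eigenfunctions $\varphi$ for $K^{\rm ref}$ converge in $L^2$, their row-normalized Nyström extensions*

$$\psi(\xi)=\frac{\int a(x,\xi)\,\omega(x)^{-1/2}\varphi(x)p(x)\,dx}{\int a(x,\xi)\,\omega(x)^{-1/2}p(x)\,dx} \tag{9}$$

*have the same limit.*

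The proof is in Appendix B. The theorem allows inflection points and other degeneracies, where $V_x$ jumps.

## 4. The number of channels

### 4.1. Classification

A statement holds for *generic* $f$ if it holds whenever a certain nonzero polynomial in finitely many Taylor coefficients of $f$ at the origin does not vanish. The polynomial depends only on $d$ and $D$. This is an open condition, and any array can be made to satisfy it by an arbitrarily small polynomial perturbation.

Fix $k$ with $D_k\le D<D_{k+1}$. We call a limiting operator *universal* if it is a positive multiple of $\mathcal L_I$, with a factor depending only on $d$, $k$, $\beta$ and the type of kernel. We call it *entangled* if none of its non-constant eigenfunctions is a function of a single parameter.

**Theorem 4.1.** *For generic $f$ the following hold.*

*(i) If $D=D_k$, all three limits are universal for every $\beta\ge0$.*

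*(ii) If $D>D_k$ and $k$ is odd, the midpoint limit is universal for every $\beta\ge0$. The other two limits are universal for $\beta=0$, and entangled for all but countably many $\beta>0$.*

*(iii) If $D>D_k$ and $k$ is even, all three limits are entangled for $\beta=0$ and for all but countably many $\beta>0$.*

The proof is in Appendix C. The mechanism is that generic channels fill $V_x$ one degree at a time. A completely filled degree is rotation invariant, whereas a partly filled one carries directions chosen by the sensors.

### 4.2. Size of the distortion

In case (iii) even the infinitesimal metric $G$ is anisotropic. Its distortion has a sharp bound, which decreases as more degrees are filled.

**Proposition 4.2.** *In case (iii), the condition number of $G(x)$ is at most $1+(d+2)/k$ almost everywhere. For each such $D$ there is a polynomial array with $V_x\supset\Pi_k$ for which it equals $1+(d+2)/k$ at every point.*

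This is also proved in Appendix C.

### 4.3. Synthetic examples

**Three or four channels.** Let $d=2$. At a generic point, $F_2(x)$ is the span ($D=3$) or the orthogonal complement ($D=4$) of a quadratic form $u^TAu$ with $\operatorname{tr}A^2=1$. Since $\operatorname{Var}(Z^TAZ)=2$, formula (6) gives, respectively,

$$Q_x(u)=|u|^2+\tfrac12(u^TAu)^2,\qquad Q_x(u)=|u|^2+\tfrac12|u|^4-\tfrac12(u^TAu)^2 .$$

In both cases $Q^{\rm mid}_x(u)=|u|^2$.

In the principal axes of $A$, with eigenvalues $a_1,a_2$, the matrix $\Sigma_\beta$ is diagonal. Exchanging the axes changes $(u^TAu)^2$ by $(a_2^2-a_1^2)(u_1^4-u_2^4)$. Symmetrizing $\int(u_1^2-u_2^2)e^{-Q_x/\beta}du$ under this exchange shows that the two diagonal entries differ whenever $a_1^2\ne a_2^2$. In the original axes, therefore, $(\Sigma_\beta)_{12}\ne0$ for every $\beta>0$, provided $A_{12}\operatorname{tr}A\ne0$.

By Step 4 of Appendix C, generic arrays of this size have no exceptional $\beta>0$. In particular, the approximation of the reference kernel by the midpoint kernel [1, Theorem 3.2] does not carry over to full-rank cloud covariances.

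**Five, six and nine channels.** For $f=(x_1,x_2,x_1^2,x_1x_2,x_2^2)$ we have $G=I$. Add the channel $(e\cdot x)|x|^2$, where $e=(1,1)/\sqrt2$. Its part uncorrelated with $\Pi_2$ is $(e\cdot u)(|u|^2-4)$, which has variance $8$ and gradient $-4e$ at the origin. Hence

$$G=I+2ee^T=\begin{pmatrix}2&1\\1&2\end{pmatrix},$$

and the limit at $\beta=0$ is entangled. Multiplying the new channel by a small constant changes nothing. Adding three more channels, so that all cubics are present, gives $G=3I$ and restores independence.

### 4.4. Regularized covariances

Measurement noise or deliberate regularization adds a multiple of the identity to $C$. This removes whole degrees from $V_x$.

**Proposition 4.3.** *Replace $C$ by $C+\tau^\gamma I$, where $\gamma>0$ is not an integer. Then Theorem 3.2 holds with $V_x$ replaced by $\bigoplus_{n<1+\gamma}F_n(x)$.*

The proof is at the end of Appendix A. For generic $f$, the limits are thus multiples of $\mathcal L_I$ when $\gamma<k$, and are unchanged when $\gamma>k$. The failures in Theorem 4.1 therefore concern accurate covariances. Subtracting a known noise covariance exactly, as proposed in [1, Section 4.5], can reinstate a distortion that the added term had suppressed.

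## 5. An extendable algorithm for any number of channels

### 5.1. Clouds observed at two times

Regularization discards the higher-order information in the channels. To use that information, we record each path of the cloud at half time as well. With $B$ a standard Brownian motion, put

$$y'=f\big(x+\tfrac\tau2b(x)+B_{\tau/2}\big),\qquad y''=f\big(x+\tau b(x)+B_\tau\big).$$

Let $C'=\tau^{-1}\operatorname{Cov}(y')$ and $E=\tau^{-1}\operatorname{Cov}(y'',y')$, and consider the canonical correlation problem

$$E\,C'^{-1}E^Tw=\mu\,Cw. \tag{10}$$

Let the rows of $\Lambda(x)$ be a $C$-orthonormal basis of eigenvectors for the eigenvalues $\mu>1/3$. The length $|\Lambda(x)\Delta|$ is unchanged by invertible affine recombinations of the channels.

**Theorem 5.1.** *Let $k\geq1$, and suppose that $T_x^k$ is onto and $T_x^n$ is injective on a compact set $\Omega\subseteq X$. For small $\tau$ and all $x\in\Omega$, the matrix $\Lambda(x)$ has exactly $d$ rows, and there is an orthogonal matrix $O_x$ such that for all $\xi\in X$,*

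$$|\Lambda(x)\Delta-O_xv|\le M|v|\Big[\tau^{k/2}\big(1+|v|/\sqrt\tau\big)^{n-1}+|v|^k\Big]. \tag{11}$$

*In particular, if $D_k\le D<D_{k+1}$ and $f$ is generic, then at almost every $x$,*

$$|\Lambda(x)\Delta-O_xv|\le M_x|v|\big(\sqrt\tau+|v|\big)^k. \tag{12}$$

*This order is optimal: at almost every $x$ and for small $\rho$, every $d\times D$ matrix $\Lambda$ and every orthogonal $O$ satisfy $\sup_{|v|\le\rho}|\Lambda\Delta-Ov|\ge c_x\rho^{k+1}$, with $c_x>0$.*

A form of rank $d$ can vanish on distant pairs, as noted in [3]. We therefore keep $\delta$ for selecting neighbors, and replace $a$ in (3) and (9) by

$$\tilde a(x,\xi)=\exp\big(-|\Lambda(x)\Delta|^2/\varepsilon\big)\,\mathbf 1\{\delta(x,\xi)\le\tau\log(1/\tau)\}. \tag{13}$$

**Corollary 5.2.** *For every array, generic or not, and every $\beta\in[0,\infty)$, the reference-set Laplacian built from $\tilde a$ converges spectrally to $\frac12\mathcal L_I$. The extensions have the same limits as the eigenfunctions.*

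Both statements are proved in Appendix D.

### 5.2. The algorithm

**Algorithm 1.** Two-time re-parametrization.

*Training stage:*

1. At each reference point, record the cloud at times $\tau/2$ and $\tau$.
2. Solve (10) and form $\Lambda$. Its number of rows is the number of parameters.
3. Evaluate (13) between the reference points and the data.
4. Diagonalize the Laplacian (4) of the resulting reference kernel.

*Testing stage:*

1. Evaluate (13) at the new observation, which needs no cloud of its own.
2. Extend the eigenfunctions by (9).

## 6. Conclusion

With fully inverted cloud covariances, anisotropic diffusion depends on all the fundamental forms of the observed manifold. For generic sensors, the number of channels decides whether it finds the independent components. The midpoint formula of [1] succeeds more often than the other kernels because it cancels the even forms. A second observation time removes the dependence on the sensors, and additional channels then raise the order of accuracy.

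We have not treated finite samples or the regime $\varepsilon\gg\tau$, and we do not know whether the exceptional ratios allowed in Theorem 4.1 occur. The high order in (12) uses the frozen drift in the cloud model.

## Appendix A. Proofs for Lemma 3.1 and Proposition 4.3

Write $t=\sqrt\tau$, and let $\operatorname{sd}$ denote standard deviation. By the Cauchy–Schwarz inequality,

$$\delta(x,\xi)=\tau\sup_{0\ne h\in H}\frac{(h(\xi)-h(x))^2}{\operatorname{Var}h(x+\tau b(x)+tZ)}. \tag{A.1}$$

**Proof of (a).** Polynomial growth of $\nabla f$ gives $C\le MI$. The lower bounds follow because $f$ is bi-Lipschitz.

For the upper bound, take $|h|=1$ and put $g(u)=h(x+tu)-h(x)$ and $\pi(u)=(T^n_xh)(tu)$. Use the norm $\|\pi\|=\operatorname{sd}\pi(Z)$ on $\Pi_n$. Injectivity and compactness give $\|\pi\|\ge ct^n$, and Taylor's theorem gives

$$|g(u)-\pi(u)|\le M|tu|^{n+1}(1+|tu|)^M .$$

Consequently, for small $t$,

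$$\operatorname{sd}g(Z+tb(x))\ge(1-Mt)\|\pi\|-Mt^{n+1}\ge\tfrac12\|\pi\| .$$

If $x+tu\in X$, then $|tu|$ is bounded, so the remainder is at most $M|tu|^n\le M\|\pi\||u|^n$. Hence $|g(u)|\le M\|\pi\||u|(1+|u|)^{n-1}$, and (A.1) yields (7). Finally, $\delta^{\rm mid}\le2\delta$.

**Proof of (b) and (c).** Near a point of $X_0$, the nested spaces $\ker T_x^n$ have constant dimensions. Choose a basis $h_1,\dots,h_D$ of $H$ adapted to them and continuous in $x$. The leading Taylor terms $\pi_i$, of degrees $n_i$, form a basis of $V_x$. Put

$$g_i(u)=t^{-n_i}\big(h_i(x+tu)-h_i(x)\big),\qquad\text{so that}\qquad |g_i(u)-\pi_i(u)|\le Mt|u|(1+|u|)^M .$$

The distances can be computed with the $g_i$ as channels. Let $\boldsymbol\pi=(\pi_1,\dots,\pi_D)^T$ and $\Gamma(z)=\operatorname{Cov}\boldsymbol\pi(Z+z)$, which is positive definite. For bounded $z$, the covariance of the $g_i$ over the cloud at $x+tz$ is $\Gamma(z)+O(t)$. This proves (b) with the limits

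$$\boldsymbol\pi(u)^T\Gamma(0)^{-1}\boldsymbol\pi(u)\qquad\text{and}\qquad 2\zeta^T[\Gamma(u/2)+\Gamma(-u/2)]^{-1}\zeta, \tag{A.2}$$

where $\zeta=\boldsymbol\pi(u/2)-\boldsymbol\pi(-u/2)$. The first limit is $Q_x(u)$. The second equals

$$\sup_{0\neq\pi\in V_x}\frac{2\,(\pi(u/2)-\pi(-u/2))^2}{\operatorname{Var}\pi(Z+u/2)+\operatorname{Var}\pi(Z-u/2)} .$$

The map $\pi\mapsto\pi(-\,\cdot)$ preserves both $V_x$ and the denominator. Even and odd polynomials are therefore orthogonal for the denominator. The numerator depends only on the odd part, so the supremum is $Q_x^{\rm mid}(u)$.

Both expressions in (A.2) are smooth and even in $u$, with coefficients continuous in $x$. Both have quadratic part given by $G=\nabla\boldsymbol\pi(0)^T\Gamma(0)^{-1}\nabla\boldsymbol\pi(0)$. Taking $\pi$ linear in (6) gives the lower bound $|u|^2$. □

**Proof of Proposition 4.3.** The bounds in (a) persist, since regularization decreases the distances and $C+\tau^\gamma I\le MI$. The denominator of (A.1) gains the term $\tau^{1+\gamma}|h|^2$. In the basis $g_i$, this adds to each covariance a matrix $N$ with

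$$c\operatorname{diag}(\tau^{1+\gamma-n_i})\le N\le M\operatorname{diag}(\tau^{1+\gamma-n_i}).$$

The diagonal entries tend to $0$ if $n_i<1+\gamma$, and to $\infty$ otherwise. By block inversion and monotonicity of the matrix inverse, each inverse in (A.2) is replaced in the limit by the inverse of the block $\{n_i<1+\gamma\}$, padded with zeros. Thus (b) and (c) hold for the truncated space, with error $o(1)|u|^2$ in (b). Appendix B uses nothing more. □

## Appendix B. Proof for Theorem 3.2

Write $s=\sqrt\varepsilon$. We use the Bourgain–Brezis–Mironescu compactness theorem, in the form of [14, Theorem 1.2]. If $\varphi_s$ is bounded in $L^2(X)$ and

$$s^{-d-2}\iint_{x,x'\in X,\ |x-x'|\le s}|\varphi_s(x)-\varphi_s(x')|^2\,dx\,dx'$$

is bounded as $s\to0$, then a subsequence converges in $L^2$ to an element of $H^1(X)$.

**Proposition B.1.** *Suppose that symmetric kernels $K$ on $X\times X$ satisfy*

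$$c\,\mathbf 1_{|z|\le1}\le K(x,x+sz)\le Me^{-c|z|^2}. \tag{B.1}$$

*Suppose also that $K(x,x+sz)\to\kappa(x,z)$ locally uniformly on $X_1\times\mathbb R^d$, where $X_1\subset\operatorname{int}X$ is open and of full measure, and $\kappa$ is continuous and positive. Then $L$ converges spectrally to $\mathcal L_S$, where*

$$S=\frac{\int zz^T\kappa\,dz}{2\int\kappa\,dz}.$$

**Proof.** By (B.1), $S$ is bounded and uniformly positive definite. The function $s^{-d}\omega$ is bounded above and below, and converges locally uniformly on $X_1$ to $p\int\kappa\,dz$. Hence

$$w_s(x,z)=s^d\,W(x,x+sz)\,p(x)p(x+sz)$$

satisfies bounds of the form (B.1) and converges locally uniformly to $p\kappa/\int\kappa\,dz$. It follows that $m$ is bounded above and below and tends to $1$ almost everywhere.

The operator $I+\varepsilon L$ is compact and self-adjoint on $L^2(mp\,dx)$. The quadratic form of $-L$ is

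$$\mathcal E_s(\varphi)=\frac12\iint_{x,\,x+sz\in X}w_s(x,z)\left|\frac{\varphi(x+sz)-\varphi(x)}s\right|^2dx\,dz .$$

Let $\mathcal E$ be the form of $-\mathcal L_S$, with eigenvalues $\lambda_j$. For smooth $\varphi$, dominated convergence gives $\mathcal E_s(\varphi)\to\mathcal E(\varphi)$. Density and the min–max principle then give $\limsup\lambda_j(s)\le\lambda_j$.

Next, suppose that $\varphi_s$ has bounded norm and energy. By (B.1) and the compactness theorem, a subsequence converges in $L^2$ to some $\varphi\in H^1$. On compact subsets of $X_1\times\mathbb R^d$ the weights $w_s$ are eventually bounded below. The difference quotients are therefore bounded in $L^2$ there, and testing against smooth functions identifies their weak limit as $z\cdot\nabla\varphi$. Weak lower semicontinuity and exhaustion by compact sets give $\mathcal E(\varphi)\le\liminf\mathcal E_s(\varphi_s)$.

Apply this to the first $j+1$ orthonormal eigenfunctions and their linear combinations. Along a subsequence they converge to orthonormal functions $\varphi_0,\dots,\varphi_j$, their eigenvalues converge to numbers $\lambda_i^*\le\lambda_i$, and

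$$\mathcal E\Big(\sum_i\alpha_i\varphi_i\Big)\le\sum_i\alpha_i^2\lambda_i^* .$$

Min–max gives $\lambda_i^*=\lambda_i$. By induction, $\varphi_i$ minimizes $\mathcal E$ among unit vectors orthogonal to its predecessors, so it is an eigenfunction. □

We now take $X_1=X_0\cap\operatorname{int}X$. Since $\varepsilon/\tau$ is bounded, Lemma 3.1(a) with $\Omega=X$ shows that $a$, $K^{\rm sym}$ and $K^{\rm mid}$ have Gaussian upper bounds in $z$, and positive lower bounds for bounded $z$. Convolution gives (B.1) for $K^{\rm ref}$, because $X$ contains a fixed fraction of every small ball centered in it.

By Lemma 3.1(b) and (c), the limits $\kappa$ for the three kernels are

$$q(x)\int e^{-Q_{x,\beta}(z')}e^{-Q_{x,\beta}(z'-z)}\,dz',\qquad e^{-Q_{x,\beta}(z)},\qquad e^{-Q^{\rm mid}_{x,\beta}(z)}.$$

By evenness, their normalized second moments are $2\Sigma_\beta$, $\Sigma_\beta$ and $\Sigma_\beta^{\rm mid}$. Proposition B.1 gives the spectral limits.

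Finally, (9) is an averaging operator with kernel at most $Ms^{-d}e^{-c|v|^2/s^2}$. These operators are uniformly bounded on $L^2$ and converge to the identity on continuous functions, hence strongly. □

## Appendix C. Proofs for Theorem 4.1 and Proposition 4.2

**Step 1: Hermite decomposition.** Let $\mathcal H_n$ be the span of the Hermite polynomials of degree $n$, with the standard Gaussian inner product. Let $\Phi_n(u)\in\mathcal H_n$ represent the functional $h\mapsto h(u)-h(0)$. Since $\mathcal H_n$ is rotation invariant, $\|\Phi_n(u)\|$ depends only on $|u|$.

Suppose that

$$T_x^k\text{ is onto and }T_x^{k+1}\text{ is injective}. \tag{C.1}$$

Then $x\in X_0$ and $V_x=\Pi_k\oplus F_{k+1}(x)$. Modulo constants, $V_x$ is the orthogonal sum of $\mathcal H_1,\dots,\mathcal H_k$ and the range of an orthogonal projection $P=P(x)$ in $\mathcal H_{k+1}$. The rank of $P$ is $r=D-D_k<\dim\mathcal H_{k+1}$. Therefore

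$$Q_x(u)=Q^0(u)+\|P\Phi_{k+1}(u)\|^2,\qquad G=c_kI+\big(\langle P\phi_i,\phi_j\rangle\big)_{ij}. \tag{C.2}$$

Here $Q^0=\sum_{n\le k}\|\Phi_n\|^2=c_k|u|^2+O(|u|^4)$ is radial, and $\phi_i=\partial_i\Phi_{k+1}(0)$.

If $r=0$, both $Q_x$ and $Q_x^{\rm mid}$ are radial and independent of $x$ and $f$. If $k$ is odd, then $\mathcal H_{k+1}$ consists of even functions, so $G=c_kI$ and $V_x^{\rm odd}$ is the odd part of $\Pi_k$. This gives all the universal cases, once we know that (C.1) holds almost everywhere.

**Step 2: off-diagonal entries.** Let $r>0$ and $i\ne j$. We construct a rational function $R_{ij}(P)$, not identically zero on the projections of rank $r$, whose nonvanishing makes the relevant $(i,j)$ entry nonzero for small $\beta>0$.

*Suppose that $k$ is even.* Put $R_{ij}=(G^{-1})_{ij}$. The vectors $\phi_1,\dots,\phi_d$ are nonzero, since $He_{k+1}'(0)\ne0$, and they are mutually orthogonal by reflection symmetry. Choose $P$ with $P\phi_1=\phi_1$ and $P\phi_2=0$. Then $G^{-1}$ is not scalar. A suitable rotation of $u$, which conjugates both $P$ and $G$, makes its $(i,j)$ entry nonzero. By dominated convergence, $\Sigma_\beta$ and $\Sigma_\beta^{\rm mid}$ tend to $\Sigma_0=\frac12G^{-1}$ as $\beta\to0$.

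*Suppose that $k$ is odd.* Then $\Phi_{k+1}(u)=\Psi(u)+O(|u|^4)$, with $\Psi$ homogeneous and quadratic. Since $Q^0$ is radial,

$$\int z_iz_je^{-Q_{x,\beta}(z)}dz=\int z_iz_j\,e^{-Q^0(\sqrt\beta z)/\beta}\Big(e^{-\|P\Phi_{k+1}(\sqrt\beta z)\|^2/\beta}-1\Big)dz .$$

For $\beta\le1$, the last factor is bounded by $\beta$ times a fixed polynomial in $|z|$, and $Q^0(u)\ge|u|^2$. By dominated convergence the integral equals $-c\beta R_{ij}(P)+o(\beta)$, where

$$R_{ij}(P)=\mathbb E\big[Z_iZ_j\|P\Psi(Z)\|^2\big]=\operatorname{tr}(P\Theta),\qquad \Theta=\mathbb E\big[Z_iZ_j\,\Psi(Z)\otimes\Psi(Z)\big].$$

Take $h(u)=He_{k+1}(e\cdot u)$ with $e=(e_i+e_j)/\sqrt2$. Then

$$\langle\Theta h,h\rangle=\tfrac14He_{k+1}''(0)^2\;\mathbb E\big[Z_iZ_j(e\cdot Z)^4\big]=\tfrac32He_{k+1}''(0)^2\ne0 .$$

If $R_{ij}$ vanished identically, every sum of $r$ eigenvalues of $\Theta$ would vanish. Since $0<r<\dim\mathcal H_{k+1}$, this would force $\Theta=0$, a contradiction.

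**Step 3: genericity.** Condition (C.1) holds when one chosen maximal minor of each of the two Taylor maps is nonzero. On this dense set of Taylor coefficients, $P$ is a rational function of the coefficients. Moreover, $P$ is continuous wherever (C.1) holds, and every projection of rank $r$ arises from a polynomial array. Hence, for $r>0$, each $R_{ij}$ is a nonzero rational function of the coefficients.

Let $\mathcal R$ be the product of the two minors and, if $r>0$, of the numerators and denominators of all the $R_{ij}$. Suppose that $\mathcal R$ does not vanish at the Taylor coefficients of $f$ at the origin. By analyticity it is then nonzero almost everywhere in $X$, and almost everywhere on each face $\{x_j=0\}$. This completes the universal cases.

In the remaining cases let $S_\beta$ denote the relevant tensor, and fix a point $x$ of the face at which $\mathcal R\ne0$. After the substitution $u=\sqrt\beta z$, the integrals in (8) are powers of $\beta$ times Laplace integrals in $1/\beta$. These converge for $\operatorname{Re}(1/\beta)>0$ by Lemma 3.1(c). Thus $S_\beta(x)_{ij}$ is analytic in $\beta>0$, and by Step 2 it is not identically zero.

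Let $N_\beta$ be the set of such $x$ with $S_\beta(x)_{ij}=0$. Suppose that $N_\beta$ had positive surface measure for uncountably many $\beta$. Then infinitely many of these sets, with $\beta$ in one compact subinterval of $(0,\infty)$, would have measure above a fixed positive number. Some $x$ would belong to infinitely many of them, contradicting analyticity.

Therefore, for all but countably many $\beta>0$,

$$(S_\beta)_{ij}\ne0\quad\text{almost everywhere on }\{x_j=0\},\ \text{ for all }i\ne j. \tag{C.3}$$

For even $k$, this also holds at $\beta=0$.

**Step 4: (C.3) implies entanglement.** Suppose that an eigenfunction has the form $\varphi(x_i)$, and choose $j\ne i$. Test the weak eigenvalue equation against $\theta\cdot(1-x_j/\eta)_+$, where $\theta$ is a smooth function of the variables other than $x_j$. The tensor is bounded, and it is continuous at almost every point of the face. As $\eta\to0$, only the term containing the $x_j$-derivative survives, and we obtain

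$$\int_{\{x_j=0\}}p\,(S_\beta)_{ij}\,\varphi'(x_i)\,\theta=0 .$$

Since $\theta$ is arbitrary, (C.3) gives $\varphi'=0$ almost everywhere. This proves Theorem 4.1. □

**Proof of Proposition 4.2.** By (C.2), $c_kI\le G\le c_{k+1}I$. Both bounds are eigenvalues when $P\phi_1=\phi_1$ and $P\phi_2=0$. An array whose channels form a basis of the corresponding space $\Pi_k\oplus F_{k+1}$ has this $P$ at every point.

It remains to compute $c_k$. For the orthonormal Hermite polynomials $H_\alpha$, Mehler's formula reads

$$\sum_\alpha\rho^{|\alpha|}H_\alpha(u)H_\alpha(u')=(1-\rho^2)^{-d/2}\exp\frac{2\rho\,u\cdot u'-\rho^2(|u|^2+|u'|^2)}{2(1-\rho^2)} .$$

Differentiating in $u_1$ and $u_1'$ at the origin gives $\sum_{n\geq1}(c_n-c_{n-1})\rho^n=\rho(1-\rho^2)^{-d/2-1}$, with $c_0=0$. Hence

$$c_{2j+1}=c_{2j+2}=\binom{j+d/2+1}{j},$$

and $c_{k+1}/c_k=1+(d+2)/k$ for even $k$. □

## Appendix D. Proofs for Theorem 5.1 and Corollary 5.2

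**Proof of Theorem 5.1.** Write $t=\sqrt\tau$, and work in the space of centered square-integrable functions of a standard Gaussian vector $u$. Let $U$ and $U'$ consist of the centered versions of

$$h(x+\tau b(x)+tu)\qquad\text{and}\qquad h\big(x+\tfrac\tau2b(x)+tu/\sqrt2\big),\qquad h\in H,$$

respectively. Let $P$ and $P'$ now denote the orthogonal projections onto these spaces.

The standardized vectors $B_\tau$ and $B_{\tau/2}$ have correlation $2^{-1/2}$. By Mehler's formula, the covariance between $g\in U$ and $g'\in U'$ is $\langle\mathcal Mg,g'\rangle$, where $\mathcal M$ multiplies $\mathcal H_l$ by $2^{-l/2}$. Identify $w\in\mathbb R^D$ with the centered variable $t^{-1}w\cdot y''$. This is an isometry from the $C$-inner product onto $U$, and it turns (10) into the eigenproblem of

$$\mathcal A=P\mathcal MP'\mathcal MP .$$

Since $\mathcal A\le P\mathcal M^2P$, at most $d$ eigenvalues exceed $1/4$.

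As $T_x^k$ is onto, there are $h_1,\dots,h_d\in H$, bounded uniformly for $x\in\Omega$, such that

$$|h_j(x+v)-h_j(x)-v_j|\le M|v|^{k+1}(1+|v|)^M . \tag{D.1}$$

Thus each coordinate function $u_j$ is within $Mt^k$ of both $U$ and $U'$, and so

$$\|\mathcal Au_j-\tfrac12u_j\|\le Mt^k .$$

On the spectral subspace for $[0,1/3]$, the operator $\mathcal A-\frac12$ has an inverse of norm at most $6$. Each $u_j$ therefore lies within $Mt^k$ of the spectral subspace for $(1/3,\infty)$. For small $t$ that subspace has dimension exactly $d$. Any orthonormal basis $g_1,\dots,g_d$ of it satisfies $\|g_i-(O_xu)_i\|\le Mt^k$ for some orthogonal $O_x$, namely the polar factor of the matrix $(\langle g_i,u_j\rangle)$.

Take the basis given by the rows $w_i$ of $\Lambda(x)$, and put

$$r_i=w_i\cdot f-\sum_j(O_x)_{ij}h_j\in H .$$

The standard deviation of $r_i$ over the cloud is at most $Mt^{k+1}$. By (A.1),

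$$|r_i(\xi)-r_i(x)|\le Mt^k\,\delta(x,\xi)^{1/2}.$$

Combining this with (7) and (D.1) proves (11). Where (C.1) holds we may take $n=k+1$, which gives (12).

For optimality, note that $D+1\le D_{k+1}$. For generic $f$ and almost every $x$, the Taylor polynomials in $\Pi_{k+1}$ of $f^1,\dots,f^D$ and of the coordinate function $x_1$ are therefore linearly independent. The first component of $O^T\Lambda\Delta-v$ is the increment of $h-x_1$ for some $h\in H$. Its Taylor polynomial has supremum at least $c(1+|h|)\rho^{k+1}$ on $|v|\le\rho$, while the remainder is at most $M(1+|h|)\rho^{k+2}$. The lower bound follows for small $\rho$. □

**Proof of Corollary 5.2.** Every array satisfies the hypotheses of Theorem 5.1 with $\Omega=X$, $k=1$ and some $n$. On the support of $\tilde a$, (7) gives $|v|\le M\sqrt{\tau\log(1/\tau)}$. Hence (11) yields $|\Lambda(x)\Delta|=(1+o(1))|v|$ uniformly on that support.

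For each fixed $R$, (7) also shows that the cutoff is eventually inactive on $|v|\le R\sqrt\varepsilon$. Thus $\tilde a(x,x+\sqrt\varepsilon z)\le e^{-|z|^2/2}$, and $\tilde a(x,x+\sqrt\varepsilon z)\to e^{-|z|^2}$ uniformly in $x$ and for bounded $z$. The argument of Appendix B now applies with $\Sigma_\beta$ replaced by $\frac12I$. □
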